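# Optimal Reduction Schemes for Constrained Contextual Bandits via Restarted Regression Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study black-box reductions from constrained contextual bandits ($\mathsf{CCB}$) with adversarial contexts to online regression. Without constraints, it suffices that the cumulative squared error of the oracle be at most $U$ in expectation. We show that this is no longer so under a constraint, and that the remedy is to restart the oracle. With $K$ actions, $T$ rounds, $q$ bounded moments of the error and $n$ runs of the oracle, the optimal joint rate for regret and constraint violation is
$$(KU)^{\frac{nq}{2nq+1}}\,T^{\frac{nq+1}{2nq+1}}.$$
An oracle that is accurate only on average therefore gives $T^{2/3}$ with no restart, $T^{3/5}$ with one, and $\tilde O(\sqrt T)$ with logarithmically many. We determine the regret–violation trade-off for every $n$, up to constants depending only on $q$, under round-wise feasibility, Slater's condition, knapsack budgets, and signed budgets with stochastic contexts. Timing matters: any number of restarts on a fixed schedule is worth, up to a logarithm, one adaptively timed restart.

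## 1 Introduction

In a contextual bandit problem, a learner repeatedly sees a context, takes one of $K$ actions, and observes the reward of that action alone. The $\mathsf{SquareCB}$ algorithm of Foster and Rakhlin (2020) reduces this problem to online regression. If the regression oracle has expected cumulative squared error $U$, the expected regret is $O(\sqrt{KUT})$. Nothing else about the error distribution matters, because the regret bound is linear in the error.

In many applications actions also have costs, and the learner must control its cumulative constraint violation ($\mathsf{CCV}$). Han et al. (2023), Slivkins et al. (2023) and Guo and Liu (2024) extended the regression approach to this setting for stochastic contexts. Sarkar and Sinha (2026) treat adversarial contexts, assuming only a bound on the mean error. They state rates of order $T^{3/4}$ against benchmarks that are feasible in expectation, and $\sqrt T$ against almost surely feasible ones.

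A bound on the mean permits an oracle that usually learns quickly and occasionally does not learn at all. A badly initialized network that keeps predicting the average cost is an example. Such a failure can be invisible, since the predictions are calibrated and the data look as if every rewarding action were costly. A learner that respects the constraint must then give up its reward. It can also reinitialize the oracle, and this leads to our question:

> *How many times must a reduction restart its regression oracle, and when?*

We obtain the following answers, where $W=\sqrt{KUT}$.

- **A hierarchy of rates.** With $n$ runs and $q$ moments, both fixed, the least $\mathsf{CCV}$ compatible with regret $R$ is of order $W(T/R)^{1/(2nq)}$. Runs and moments enter the exponent only through their product. The rate is the same for benchmarks feasible in expectation and almost surely. The case $n=q=1$ shows that the two $\sqrt T$ guarantees of Sarkar and Sinha (2026) for almost sure feasibility and for knapsacks need a stronger oracle assumption than the one stated.
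- **One optimal algorithm for all the benchmarks.** Without restarts, Algorithm 1 improves $T^{3/4}$ to the optimal $T^{2/3}$. With $\log_2T$ runs, it has regret $4W$ and $\mathsf{CCV}$ $O(W\sqrt{\log T})$, using only the mean error and no Slater condition. Theorem 9 gives matching bounds for every $n$, including the dependence on a Slater margin or a budget.
- **Scheduled restarts do not suffice.** Restarting at predetermined times, however often, gives $\tilde\Theta\big((KU)^{2/5}T^{3/5}\big)$. This is the rate of a single adaptive restart (Theorem 11).

Appendix A compares these results with earlier work and credits the ideas that we borrow.

## 2 Problem Formulation

In round $t\in[T]$, an adaptive adversary reveals a context $x_t$. The learner draws an action $a_t\in[K]$ from a distribution $p_t$, and observes a reward and a cost in $[-1,1]$. We assume $K\ge3$. Let $\mathcal H_t$ be the history at the end of round $t$. For a distribution $p$ over actions, write $\phi(x,p)=\sum_ap(a)\phi(x,a)$.

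**Assumption 1 (Realizability).** There are functions $f^\star\in\mathcal F$ and $g^\star\in\mathcal G$, with values in $[-1,1]$, such that the reward and cost of round $t$ have conditional means $f^\star(x_t,a_t)$ and $g^\star(x_t,a_t)$ given everything that precedes them.

### 2.1 Online Regression Oracles and Their Runs

The reward and cost oracles output predictions $\hat f_t(x_t,\cdot),\hat g_t(x_t,\cdot)\in[-1,1]^K$ and are then updated with the observed example. A *run* is a freshly initialized copy of an oracle, with its own random bits.

**Assumption 2 (Oracle with $q$ moments).** Let $q\ge1$ and $U\ge1$. For every rule of choosing contexts and actions, a run of each oracle satisfies
$$\mathbb E\sum_{t=1}^T(\hat f_t-f^\star)^2(x_t,a_t)\le U,\qquad \mathbb E\Big[\Big(\sum_{t=1}^T(\hat g_t-g^\star)^2(x_t,a_t)\Big)^q\Big]\le U^q.\tag{1}$$

For $q=1$ this is the assumption of Sarkar and Sinha (2026). Since (1) holds against every adversary, it also holds for a run started at a stopping time, conditionally on the history before that time. We set $W=\sqrt{KUT}$ throughout.

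**Definition 3 ($n$-run reduction).** An $n$-run reduction is a randomized learner that knows the numerical parameters of the problem and accesses $\mathcal G$ only through the cost oracle. It starts at most $n$ runs of that oracle, in sequence or in parallel. It may query them at any contexts, and may update them with at most $T$ examples in total, whether observed or fabricated.

Our algorithm needs little of this freedom. It keeps one live run and updates it once per round. The reward oracle is never restarted.

### 2.2 Offline Benchmarks

**Definition 4.** A benchmark $\pi^\star$ maps contexts to distributions over actions. We consider four settings.

- **(a) Round-wise feasible.** We have $g^\star(x_t,\pi^\star(x_t))\le0$ for all $t$ (*feasible in expectation*). A special case is that every action used by $\pi^\star$ has non-positive realized cost (*almost surely feasible*).
- **(b) Slater's condition.** The benchmark is feasible in expectation, and every context has an action of mean cost at most $-\epsilon$, for a known $\epsilon>0$.
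- **(c) Knapsack budget ($\mathsf{CBwK}$).** Costs are non-negative and $\sum_tg^\star(x_t,\pi^\star(x_t))\le B$.
- **(d) Signed budget ($\mathsf{CBwLC}$).** Contexts are i.i.d., $\pi^\star$ is fixed in advance, and $T\,\mathbb E_xg^\star(x,\pi^\star(x))\le B$.

Here $0\le B\le T$. In (a)–(c), the benchmark may be chosen in hindsight.

### 2.3 Performance Metrics

The learner plays all $T$ rounds, and is judged by
$$\mathsf{Regret}_T=\sum_{t=1}^T\big(f^\star(x_t,\pi^\star(x_t))-f^\star(x_t,a_t)\big),\qquad\mathsf{CCV}_T=\sum_{t=1}^Tg^\star(x_t,a_t).$$
In each setting, let $V^\star(R)$ be the infimum of all $V$ such that some $n$-run reduction guarantees $\mathbb E\,\mathsf{Regret}_T\le R$ and $\mathbb E\,\mathsf{CCV}_T\le V$. The guarantee must hold for all function classes, instances and oracles obeying Assumptions 1 and 2.

## 3 Preliminaries

**Definition 5 (Inverse Gap Weighting; Abe and Long, 1999; Foster and Rakhlin, 2020).** For $L\in\mathbb R^K$ and $\beta>0$, the distribution $p=\mathsf{IGW}(L,\beta)$ is
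$$p(a)=\frac1{\nu+(\max_{a'}L(a')-L(a))/\beta},$$
where $\nu\in[1,K]$ is the normalizing constant.

We use the $\mathsf{SquareCB}$ inequality in a form that separates the two estimation errors.

**Lemma 6.** Let $\lambda\ge0$, $\alpha,\kappa>0$ and $p=\mathsf{IGW}(\hat f-\lambda\hat g,\ \alpha+\lambda\kappa)$. For $f,g\in\mathbb R^K$, put $e^f=\sum_ap(a)(\hat f-f)^2(a)$, and define $e^g$ likewise. Then every distribution $\mu$ satisfies
$$f(\mu)-\hat f(p)+\lambda\big(\hat g(p)-K\kappa\big)\le K\alpha+\frac{e^f}{4\alpha}+\lambda\Big(g(\mu)+\frac{e^g}{4\kappa}\Big).\tag{2}$$
If also $\hat f\in[-1,1]^K$, $K\alpha\le1$ and $\lambda>0$, then
$$\hat g(p)-K\kappa\le g(\mu)+\frac{e^g}{4\kappa}+\frac3\lambda.\tag{3}$$

*Proof.* Write $L=\hat f-\lambda\hat g$ and $\beta=\alpha+\lambda\kappa$. The quantity $L(a)+\beta/p(a)$ does not depend on $a$, so it equals its $p$-average $L(p)+K\beta$. By the AM–GM inequality,
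$$f(a)-\hat f(a)\le\frac\alpha{p(a)}+\frac{e^f}{4\alpha},\qquad\hat g(a)-g(a)\le\frac\kappa{p(a)}+\frac{e^g}{4\kappa}.$$
Hence $f(a)-\lambda g(a)\le L(p)+K\beta+e^f/(4\alpha)+\lambda e^g/(4\kappa)$. Averaging over $\mu$ gives (2). Taking $f=\hat f$ in (2) gives (3). ∎

From now on $\alpha=W/(2KT)$, and $e_t$ denotes the value of $e^g$ in round $t$ for $g=g^\star(x_t,\cdot)$.

Suppose that every round uses the rule of Lemma 6, with parameters $\lambda_t,\kappa_t$. We have $K\alpha T+U/(4\alpha)=W$, and Cauchy–Schwarz gives $\mathbb E\sum_t(\hat f_t-f^\star)(x_t,p_t)\le\sqrt{UT}\le W$. Summing (2) therefore yields
$$\mathbb E\,\mathsf{Regret}_T+\mathbb E\sum_t\lambda_t\big(\hat g_t(x_t,p_t)-K\kappa_t\big)\le2W+\mathbb E\sum_t\lambda_t\Big(g^\star(x_t,\pi^\star(x_t))+\frac{e_t}{4\kappa_t}\Big).\tag{4}$$

The difficulty lies in the term $\mathbb E\sum_t\lambda_te_t$. The price $\lambda_t$ may be large precisely on the sample paths where the oracle fails.

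## 4 Restarting via a Regret Decomposition Inequality

By (4), spending above $K\kappa$ at a positive price lowers the regret. The algorithm records these gains in a working credit $Z_t$ and a non-decreasing reserve $M_t$. The reserve $S$ held at the start of a run is known before that run makes any error, so it can pay for the run's *expected* error. The price is limited accordingly. Once the reserve has grown by a factor $r$, a restart makes a higher price affordable.

> **Algorithm 1: $\mathsf{CCB}$ with a Restarted Regression Oracle**
>
> **Require:** a regret target $R\ge4W$, a number of runs $k$, a ratio $r\ge2$, and budget parameters $B_0\ge0$, $b\in[0,1]$.
>
> Set $\bar V=W\sqrt{k\,r^{1/q}}$, $\ \kappa=\bar V/(KT)$, $\ d=qU/(4\kappa)$ and $Z_0=M_0=S=R/4$.
>
> **For** $t=1,\dots,T$:
> 1. Set $h_t=12\big(B_0+d\,(M_{t-1}/S)^{1/q}\big)$ and $\lambda_t=Z_{t-1}/h_t$.
> 2. Observe $x_t$ and play $a_t\sim p_t=\mathsf{IGW}\big((\hat f_t-\lambda_t\hat g_t)(x_t,\cdot),\ \alpha+\lambda_t\kappa\big)$. Update the oracles.
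> 3. Set $s_t=\hat g_t(x_t,p_t)-K\kappa-b$ and $Y_t=Z_{t-1}+\lambda_ts_t$.
> 4. Set $M_t=M_{t-1}+\frac12[Y_t-M_{t-1}]^+$ and $Z_t=\min\{Y_t,M_t\}$.
> 5. If $M_t\ge rS$ and fewer than $k$ runs have been started, restart the cost oracle and set $S\leftarrow M_t$.

We take $(B_0,b)=(0,0)$ in settings (a) and (b), $(B,0)$ in setting (c), and $(0,B/T)$ in setting (d).

If $\bar V>T$, we use $\lambda_t\equiv0$ instead. By (4), this has expected regret at most $2W$, and trivially $\mathsf{CCV}_T\le T$. So assume $\bar V\le T$, that is, $K\kappa\le1$. Then $|s_t|\le3$ and $h_t\ge12d\ge3/\kappa\ge9$. Since $Y_t=Z_{t-1}(1+s_t/h_t)$, Step 4 gives
$$0<Z_t\le M_t,\qquad Z_t+M_t=Z_{t-1}+M_{t-1}+\lambda_ts_t.\tag{5}$$
We will also use the identity
$$k\,d\,r^{1/q}=q\bar V/4.\tag{6}$$

Let $J\le k$ be the number of runs started. Let $S_j$ be the value of $S$ during run $j$, and put $S_{J+1}=M_T$.

### 4.1 Bounding the Regret

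**Lemma 7 (Regret decomposition).** In each setting of Definition 4,
$$\mathbb E\,\mathsf{Regret}_T+\tfrac23\,\mathbb EM_T\le R.\tag{7}$$

*Proof.* By (5), $\sum_t\lambda_ts_t\ge M_T-R/2$. As $2W\le R/2$, inequality (4) becomes
$$\mathbb E\,\mathsf{Regret}_T+\mathbb EM_T\le R+\mathbb E\sum_t\lambda_t\big(g^\star(x_t,\pi^\star(x_t))-b\big)+\mathbb E\sum_t\frac{\lambda_te_t}{4\kappa}.$$

The first expectation on the right is non-positive in settings (a) and (b). It is also non-positive in (d), because $\lambda_t$ is $\mathcal H_{t-1}$-measurable and $x_t$ is independent of $\mathcal H_{t-1}$. In (c) it is at most $\mathbb EM_T/12$, because $B\lambda_t\le M_T/12$ for every $t$.

For the second expectation, let $D_j$ be the sum of $e_t/(4\kappa)$ over run $j$. By (1) and Lemma 13, the conditional expectation of $D_j^q$ at the start of run $j$ is at most $d^q$. During this run,
$$\lambda_t\le\frac{M_{t-1}^{1-1/q}S_j^{1/q}}{12d}\le\frac{S_{j+1}^{1-1/q}S_j^{1/q}}{12d}.$$
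The weighted AM–GM inequality now gives
$$\sum_{t\in\text{run }j}\frac{\lambda_te_t}{4\kappa}\le\frac1{12}\Big[\Big(1-\frac1q\Big)S_{j+1}+\frac1q\,S_j\,(D_j/d)^q\Big].$$
Both $S_j$ and the event $\{J\ge j\}$ are determined when run $j$ starts. So the factor $(D_j/d)^q$ can be replaced by $1$ in expectation.

Finally, $S_{j+1}\ge2S_j$ for $j<J$, which implies $\sum_{j\le J}S_j\le\sum_{j\le J}S_{j+1}\le3M_T$. The second expectation is thus at most $\mathbb EM_T/4$. As $M_T$ is bounded for fixed $T$, we may rearrange to obtain (7). ∎

### 4.2 Bounding the Constraint Violation

The next lemma charges the violation to the rounds in which the reserve grows. Define $y_t=h_t(M_t-M_{t-1})/M_{t-1}$.

**Lemma 8.** We have $0\le y_t\le s_t^+/2$, $\ M_t\le2M_{t-1}$, and
$$\mathbb E\,\mathsf{CCV}_T\le bT+3\bar V+2\,\mathbb E\sum_ty_t.\tag{8}$$
Over any initial stretch of run $j$ that ends with reserve $m$,
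$$\sum_ty_t\le24B_0\ln(m/S_j)+24\,qd\,(m/S_j)^{1/q}.\tag{9}$$

*Proof.* Since $Z_{t-1}\le M_{t-1}$, we have $M_t-M_{t-1}\le\frac12\lambda_ts_t^+\le M_{t-1}s_t^+/(2h_t)$. This gives the first two claims.

Let $G_t=\ln(Z_t/M_t)\le0$, so that $\ln(1+s_t/h_t)=\ln(Y_t/M_{t-1})-G_{t-1}$. There are two cases.

- If $Y_t\le M_{t-1}$, then $\ln(Y_t/M_{t-1})=G_t$.
- If $Y_t>M_{t-1}$, then $G_t=0$ and $\ln(Y_t/M_{t-1})\le(Y_t-M_{t-1})/M_{t-1}=2y_t/h_t$.

Using $z\le\ln(1+z)+z^2$ for $z\ge-1/2$, we get in both cases
$$s_t\le h_t(G_t-G_{t-1})+2y_t+s_t^2/h_t.$$
The scale satisfies $h_{t+1}\ne h_t$ only if $M_t>M_{t-1}$, and then $G_t=0$. Hence the first terms on the right telescope to $h_TG_T\le0$. Also $s_t^2/h_t\le3\kappa\le K\kappa$. It follows that $\sum_ts_t\le\bar V+2\sum_ty_t$.

Each run has expected error at most $U$, so $\mathbb E\sum_t(g^\star-\hat g_t)(x_t,p_t)\le\sqrt{kUT}\le\bar V$. The definition of $s_t$ now gives (8).

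For (9), use $z\le2\ln(1+z)$ on $[0,1]$ to write
$$y_t\le2h_t\ln\frac{M_t}{M_{t-1}}\le24\int_{M_{t-1}}^{M_t}\Big(B_0+d\,(z/S_j)^{1/q}\Big)\frac{\mathrm dz}z,$$
and sum over the stretch. ∎

## 5 Optimal Performance Bounds

For $N\ge2$ and $i\in\{0,1\}$, define
$$k(N)=\min\{n,\lfloor\log_2N\rfloor\},\qquad\Gamma_i(N)=\sqrt{k(N)}\;N^{\frac1{2q\,k(N)-i}}.$$
The symbol $\asymp$ denotes equality up to factors that depend only on $q$.

**Theorem 9 (Optimal trade-off with $n$ runs).** For each $q\ge1$ there is a constant $C_q$ such that the following holds for all $n\ge1$ and $4W\le R\le T/C_q$. All upper bounds are attained by Algorithm 1.

**(a) Round-wise feasible.** Whether the benchmark is feasible in expectation or almost surely,
$$V^\star(R)\asymp\min\{T,\ W\Gamma_0(T/R)\}.$$

**(b) Slater's condition.** If $\epsilon\le W/(C_qR)$, then
$$V^\star(R)\asymp\min\big\{T,\ W\Gamma_0(T/R),\ W\Gamma_1\big(W/(\epsilon R)\big)\big\}.$$

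**(c) Knapsack budget ($\mathsf{CBwK}$).**
$$V^\star(R)\asymp\min\{T,\ W\Gamma_0(T/R)+B\log(T/R)\}.$$

**(d) Signed budget with stochastic contexts ($\mathsf{CBwLC}$).**
$$V^\star(R)\asymp\min\{T,\ W\Gamma_0(T/R)+B\},$$
and the upper bound holds with coefficient one on $B$.

**Corollary 10.** Consider setting (a), with $T/(KU)$ sufficiently large.

1. For fixed $n$ and $q$, the optimal worst-case value of $\max\{\mathbb E\,\mathsf{Regret}_T,\mathbb E\,\mathsf{CCV}_T\}$ is $\Theta\big((KU)^{\frac{nq}{2nq+1}}T^{\frac{nq+1}{2nq+1}}\big)$.
2. For $n\ge\log_2T$, we have $V^\star(4W)\asymp W\sqrt{\log(T/W)}$.
3. For $n=q=1$ and constant $KU$, regret $\tilde O(\sqrt T)$ forces a worst-case $\mathsf{CCV}$ of $\tilde\Omega(T^{3/4})$. This holds even with non-negative costs and a benchmark of zero cost.

Item 1 follows by solving $R=W(T/R)^{1/(2nq)}$. The other two are substitutions, and the last sentence describes the instances constructed in Section 5.2.

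Algorithm 1 chooses its restart times from the data, and it has to. Call a reduction *scheduled* if it keeps one live run, queries it only at the current context, updates it with each played example, and restarts it at a deterministic set of rounds. This set may have any size.

**Theorem 11 (Scheduled restarts).** Consider setting (a) with $q=1$ and $T/(KU)$ larger than an absolute constant. Let $A=(KU)^{2/5}T^{3/5}$. Among scheduled reductions, the optimal worst-case value of $\max\{\mathbb E\,\mathsf{Regret}_T,\mathbb E\,\mathsf{CCV}_T\}$ is $\Omega(A)$ and $O(A\log T)$.

We prove Theorem 9(a) here. Parts (b)–(d) and Theorem 11 are proved in Appendices B–E.

### 5.1 Proof of Theorem 9(a): Upper Bound

Let $N=T/R$, $k=k(N)$ and $r=N^{1/k}\ge2$, so that $\bar V=W\Gamma_0(N)$. We keep $B_0$ and $b$ general for later use.

Lemma 7 gives $\mathbb E\,\mathsf{Regret}_T\le R$. Since $\mathsf{Regret}_T\ge-2T$, it also gives $\mathbb EM_T\le9T/2$, that is, $\mathbb EM_T/M_0\le18r^k$.

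Every run $j<k$ that is started satisfies $S_{j+1}\le2rS_j$. If run $k$ is started, then $S_k\ge r^{k-1}M_0$. Summing (9) over the runs gives
$$\sum_ty_t\le24B_0\ln\frac{M_T}{M_0}+24qd\Big[(k-1)(2r)^{1/q}+\Big(\frac{M_T}{r^{k-1}M_0}\Big)^{1/q}\Big].$$
The right side is concave in $M_T$. By Jensen's inequality and (6), its expectation is at most $24B_0\ln(18N)+108q^2\bar V$. Substituting in (8),
$$\mathbb E\,\mathsf{CCV}_T\le bT+48B_0\ln(18T/R)+219\,q^2\,W\Gamma_0(T/R).\tag{10}$$
Part (a) is the case $B_0=b=0$. ∎

### 5.2 Proof of Theorem 9(a): Lower Bound

**The instances.** Fix $\Delta\in[0,1/2]$ and $\epsilon\in[0,1]$. Part (a) uses $\epsilon=0$. The contexts are $x_t=t$. Action $K$ is a null action, with reward $0$ and cost $-\epsilon$. Every action $a<K$ has reward $1$ and a Bernoulli cost. The mean cost is given either by the *flat* function $g_0$ or by a *planted* function $g_\sigma$, where $\sigma_x\in[K-1]$ for each context $x$:
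$$g_0(x,a)=\Delta,\qquad g_\sigma(x,a)=\frac{K-1}{K-2}\,\Delta\,\mathbf 1\{a\ne\sigma_x\}.$$

Under $g_\sigma$, the policy $x\mapsto\sigma_x$ earns reward $1$ at zero cost. The regret then equals the number $X$ of null plays. In particular, it is never negative, so good sample paths cannot make up for bad ones. The reward oracle is exact.

**The sleeping oracle.** For a class $\mathcal G=\{g\}$ and a parameter $u\ge1$, put $w=(g-g_0)^2\le1/4$ and $\theta=uU/(2q)$. Each run independently draws a threshold $\Theta\ge0$ with
$$\mathbb P(\Theta>z)=u^{-q}e^{-z/\theta},\qquad z\ge0.$$
The run is *asleep* while the sum of $w(x,a)$ over the examples it has received is less than $\Theta$. It predicts $g_0$ while asleep, and $g$ afterwards.

On any input, the error of a run is at most $(\Theta+1/4)\mathbf 1\{\Theta>0\}$. A unit exponential variable has $L^q$ norm at most $q$. So the $L^q$ norm of the error is at most $u^{-1}(q\theta+1/4)\le U$, and Assumption 2 holds. For $g=g_0$ the oracle is exact.

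Write $\mathbb E_0$ for expectation under $g_0$. Write $\bar{\mathbb E}$ for expectation under $g_\sigma$, averaged over a uniformly random $\sigma$.

**Lemma 12.** Suppose that a learner faces distinct contexts, starts at most $n$ runs and makes at most $m$ updates. Then every non-negative function $F$ of its transcript satisfies
$$\bar{\mathbb E}\big[F\,\mathbf 1\{\text{all runs stay asleep}\}\big]\ge u^{-nq}\exp\Big(-\frac{12\,q\,m\Delta^2}{uKU}\Big)\,\mathbb E_0F.$$

*Proof.* Consider an auxiliary execution in which costs are drawn from $g_\sigma$ but every query is answered by $g_0$. Let $\mathcal T$ be its transcript, including the learner's random bits. In this execution $a_t$ is independent of $\sigma_{x_t}$. So a non-null action has a Bernoulli$(\Delta)$ cost given the past, and $\mathcal T$ has the same law as under $g_0$.

The transcript depends on $\sigma_x$ only through the one cost, if any, observed at $x$. By Bayes' rule, each value of $\sigma_x$ has posterior probability at most $1/(K-2)$ after a cost of $1$. Otherwise it has posterior probability at most $1/((K-1)(1-\Delta))$. Both bounds are at most $3/K$. Hence, for all $(x,a)$,
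$$\mathbb E[w(x,a)\mid\mathcal T]\le\Delta^2\Big(\frac3K+\frac1{(K-2)^2}\Big)\le\frac{6\Delta^2}K.$$

Let $w_j$ be the sum of $w$ over the examples sent to run $j$ in the auxiliary execution. Let $E$ be the event that $\Theta_j>w_j$ for every run started there. On $E$, the real execution coincides with the auxiliary one and all runs stay asleep. The thresholds are independent of $(\sigma,\mathcal T)$, and the updates are determined by $\mathcal T$. So Jensen's inequality gives
$$\mathbb P(E\mid\mathcal T)\ge u^{-nq}\,\mathbb E\big[e^{-\sum_jw_j/\theta}\mid\mathcal T\big]\ge u^{-nq}\exp\Big(-\frac{6m\Delta^2}{K\theta}\Big).$$
Multiply by $F(\mathcal T)$ and take expectations. ∎

**Completing the proof.** Suppose that an $n$-run reduction guarantees regret $R$ and violation $V_0$. Put $V=\max\{V_0,W\}$ and $v=V/W\ge1$. If $V_0>T/4$ there is nothing to prove. Otherwise $V\le T/4$, and we take $\Delta=2V/T$.

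On the flat instance, the violation guarantee reads $\Delta T-(\Delta+\epsilon)\mathbb E_0X\le V$. Therefore
$$\mathbb E_0X\ge\frac V{\Delta+\epsilon}\ge\frac14\min\{T,V/\epsilon\},$$
where $V/0=\infty$. On the planted instances, $R\ge\bar{\mathbb E}X$. Lemma 12 with $F=X$ and $m=T$ now yields
$$\min\Big\{\frac TR,\ v\,\frac W{\epsilon R}\Big\}\le4\,u^{nq}\exp\Big(\frac{48\,q\,v^2}u\Big)\qquad\text{for all }u\ge1.\tag{11}$$

For $\epsilon=0$, Lemma 14 turns (11) into $v\ge c_q\Gamma_0(T/R)$. Since $\Gamma_i(N)\ge\sqrt{(\ln N)/q}$, this lower bound exceeds $1$ once $C_q$ is large enough. Hence $V_0=V\ge c_qW\Gamma_0(T/R)$. ∎

**Remark.** If all $n$ runs may be trained on all the data, then $m=nT$, and $v^2$ becomes $nv^2$ in the exponent of (11). For fixed $n$ the rate is unchanged. An ensemble of $n$ copies is thus no better, in order, than $n-1$ well-timed restarts.

## 6 Conclusion

Under a long-term constraint, the mean error of a regression oracle no longer determines what a reduction can achieve. The optimal exponent depends on the number of bounded moments times the number of runs. Logarithmically many restarts recover the square-root rate from the mean alone, provided that their timing is adaptive.

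Our lower bounds concern black-box reductions. They do not restrict a learner that can replace the given oracle by a more reliable one. We have treated one constraint and assumed that the Slater margin is known, and Theorem 11 leaves a logarithmic gap.

## Appendix A. Related Works

**Constrained contextual bandits.** For stochastic contexts, Slivkins et al. (2023) obtain square-root rates with a known Slater margin, and Guo and Liu (2024) obtain $\tilde O(T^{3/4})$ without one. Guo et al. (2025) and Ben Yahmed (2026) reach $\tilde O(\sqrt T)$ without a margin. Their oracles supply pointwise confidence bounds, which is much more than (1).

Pandit et al. (2026) allow adversarial contexts. With a known margin and a high-probability oracle, they obtain regret $O(W/\epsilon)$ and violation $O(W)$. Their metrics forbid cancellation between rounds and are stronger than ours.

**Dual updates.** Inequality (7) follows the pattern of the regret decompositions of Sinha and Vaze (2024) and Sarkar and Sinha (2026). Yu et al. (2026) remove Slater's condition in online convex optimization by subtracting a correction from the dual update, and our term $K\kappa$ has a similar role.

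Setting the price to a fraction of accumulated wealth is the coin-betting idea of Orabona and Pál (2016), which Jain et al. (2022) apply to Lagrange multipliers. Saving part of each record gain is a device from game-theoretic probability (Dawid et al., 2011). What we add is the scale $h_t$, which grows during a run and is reset by a restart.

**Expectation and deviation.** Restarting a randomized procedure to control its tail is classical (Luby et al., 1993). Audibert (2007) showed that a regression method can be optimal in expectation and suboptimal in deviation. In our setting, the tail of the oracle determines even the *expected* regret and violation.

### A.1 Comparison with Related Works

The table shows the optimal $\mathsf{CCV}$ at regret $4W$, for $q=1$ and constant $KU$. All entries are capped at $T$. The second row applies for small $\epsilon$, whenever it is below the first.

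| Benchmark | One run | $n$ runs, $n$ fixed | $\log_2T$ runs or more |
|---|---|---|---|
| Round-wise feasible | $T^{3/4}$ | $T^{\frac12+\frac1{4n}}$ | $\sqrt{T\log T}$ |
| Slater margin $\epsilon$ | $\sqrt T/\epsilon$ | $\sqrt T\,\epsilon^{-\frac1{2n-1}}$ | $\sqrt{T\log(1/\epsilon)}$ |
| $\mathsf{CBwK}$ | $T^{3/4}+B\log T$ | $T^{\frac12+\frac1{4n}}+B\log T$ | $\sqrt{T\log T}+B\log T$ |
| $\mathsf{CBwLC}$, i.i.d. contexts | $T^{3/4}+B$ | $T^{\frac12+\frac1{4n}}+B$ | $\sqrt{T\log T}+B$ |

For benchmarks feasible in expectation, Sarkar and Sinha (2026) state $T^{3/4}$ for both metrics. Under Slater's condition they bound the time-averaged $\mathsf{CCV}$ by $\sqrt T/\epsilon$ without knowing $\epsilon$. We bound the terminal $\mathsf{CCV}$, but use the value of $\epsilon$. For $\mathsf{CBwLC}$ they state regret $T^{3/4}+B$ and $\mathsf{CCV}$ $T^{3/4}+\sqrt{TB}$.

Their algorithm is a one-run reduction. By Corollary 10(3), part (c) of their main theorem, and part (d) for budgets $\tilde O(\sqrt T)$, cannot hold for every oracle satisfying their assumption. The gap is in the bound on the surrogate regret, where the oracle's error is multiplied by a queue-dependent factor and then replaced by the bound on its mean. That step is valid when the error bound holds on every sample path, and our construction does not apply to such oracles.

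## Appendix B. Bounds under Slater's Condition

**Upper bound.** The first two terms of the minimum follow from part (a). For the third, let $N=W/(\epsilon R)$ and $k=k(N)$, and define $r$ by
$$r^{\,k-1/(2q)}=72qN.$$
Then $r\ge2$ and $\bar V\le72q\,W\Gamma_1(N)$. Lemma 7 bounds the expected regret by $R$.

Call round $t$ *late* if it belongs to run $k$ and $M_{t-1}\ge rS_k$. The other rounds form initial stretches of their runs, each ending with reserve at most $2rS_j$. By (9) and (6), they contribute at most $24qdk(2r)^{1/q}\le12q^2\bar V$ to $\sum_ty_t$.

Now let $t$ be late with $y_t>0$. Then $Y_t>M_{t-1}$, so $Z_{t-1}\ge M_{t-1}/2$. Using $S_k\ge r^{k-1}R/4$ and (6),
$$\lambda_t\ge\frac{S_k\,(M_{t-1}/S_k)^{1-1/q}}{24d}\ge\frac{r^{k-1/q}R}{96d}=\frac{\sqrt k\;r^{k-1/(2q)}R}{24qW}\ge\frac3\epsilon.$$
Apply (3) with $\mu$ concentrated on an action of mean cost at most $-\epsilon$. This gives $s_t\le e_t/(4\kappa)$, and hence $y_t\le e_t/(8\kappa)$.

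The late rounds all lie in one run, so their expected contribution is at most $U/(8\kappa)\le\bar V$. By (8), $\mathbb E\,\mathsf{CCV}_T=O(q^2\bar V)$.

**Lower bound.** For $\epsilon>0$, the instances of Section 5.2 satisfy Slater's condition, so (11) holds. Apply Lemma 14 to whichever term attains the minimum in (11), with $i=0$ for the first and $i=1$ for the second. We get
$$v\ge c_q\min\big\{\Gamma_0(T/R),\ \Gamma_1(W/(\epsilon R))\big\}.$$
Both arguments are at least $C_q$. So the right side exceeds $1$, and $V_0=V$ as before. ∎

## Appendix C. Contextual Bandits with Knapsack Constraints ($\mathsf{CBwK}$)

The upper bound is (10) with $B_0=B$ and $b=0$. The lower bound of part (a) applies for every $B$, because its instances have non-negative costs and a zero-cost benchmark.

It remains to prove a lower bound of order $\min\{T,B\log(T/R)\}$. We use exact oracles and the familiar construction with increasing rewards (cf. Immorlica et al., 2022).

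Let $I=\lfloor\log_8(T/(3R))\rfloor$ and $P=\lfloor T/I\rfloor\ge T/(2I)$. There are $I$ phases of $P$ rounds, each with its own context. In phase $j$, every non-null action has reward $\rho_j=4^{j-I}$ and cost $\min\{1,B/P\}$. The null action has zero reward and cost. The adversary may stop after any phase, and fill the remaining rounds with a context where all rewards and costs vanish.

Suppose that the expected number of non-null plays in phase $j$ is below $P/2$. Let the adversary stop after that phase. The benchmark that acts only in phase $j$ respects the budget, so the expected regret is at least
$$\frac{\rho_jP}2-\sum_{i<j}\rho_iP\ge\frac{\rho_jP}6\ge\frac T{3I\,4^I}>\frac T{3\cdot8^I}\ge R.$$

A learner with regret at most $R$ must therefore make at least $P/2$ non-null plays in every phase, in expectation. On the full sequence, its expected cost is at least $\frac12IP\min\{1,B/P\}\ge\min\{T/4,IB/2\}$. ∎

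## Appendix D. $\mathsf{CBwLC}$ with Stochastic Contexts

The upper bound is (10) with $B_0=0$ and $b=B/T$.

For the lower bound, draw the contexts of Section 5.2 independently and uniformly from a finite set $\mathcal X$. They are distinct except with probability at most $T^2/|\mathcal X|$. Apply Lemma 12 conditionally on each sequence of distinct contexts. This replaces $\mathbb E_0X$ by a quantity that is at least $\mathbb E_0X-T^3/|\mathcal X|$. Since $\mathcal X$ may be arbitrarily large, (11) follows, and with it the lower bound of part (a).

For the term $B$, take a single context in which the non-null actions have reward $1$ and cost $B/T$, and the null action has zero reward and cost. Regret at most $T/2$ forces an expected cost of at least $B/2$. ∎

## Appendix E. Scheduled Restarts

Put $P=(KU)^{1/5}T^{4/5}$. For large $T/(KU)$ we have $W\le A$ and $4A\le P\le T$. Moreover,
$$A^2P=KUT^2,\qquad A^3=KUTP.\tag{12}$$
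A *block* is the set of rounds served by one run.

### E.1 Upper Bound

Restart every $\lceil P\rceil$ rounds. There are at most $2T/P$ blocks, each of length at most $2P$. Hence $\mathbb E\sum_te_t\le2UT/P$.

We choose prices by a version of the rectified rule of Pandit et al. (2026). Given a ceiling $\Lambda$ and a parameter $\kappa$, let $p^\lambda$ be the distribution of Lemma 6, and put $s(\lambda)=\hat g_t(x_t,p^\lambda)-K\kappa$. This function is continuous.

- If $s(0)\le0$, take $\lambda_t=0$.
- Otherwise, if $s(\Lambda)>0$, take $\lambda_t=\Lambda$.
- Otherwise, take a root of $s$ in $[0,\Lambda]$.

With $s_t=s(\lambda_t)$, this rule and (3) give
$$\lambda_ts_t=\Lambda s_t^+,\qquad s_t^+\le\frac{e_t}{4\kappa}+\frac3\Lambda.\tag{13}$$

The algorithm keeps a level $i$, initially $0$, and has two modes.

- *Normal mode* uses $(\Lambda,\kappa)=\big(2^i,\ A/(KT)\big)$.
- *Emergency mode* uses $(\Lambda,\kappa)=\big(P/A,\ A/(KP)\big)$.

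Every block begins in normal mode. Suppose that $2^i<T/A$ and the sum of $s_t^+$ over the normal rounds of level $i$ reaches $A$. Then the level increases by one, and the rest of the block is played in emergency mode. The final level $I$ is $O(\log T)$, and it bounds the number of emergencies.

**Regret.** We apply (4). All normal rounds of a block use a ceiling that was fixed before its run began, and that ceiling is at most $2^I$. By (12), their error terms have total expectation at most
$$\mathbb E[2^I]\cdot\frac{2T}P\cdot\frac{UKT}{4A}=\frac A2\,\mathbb E[2^I].$$
The error terms of the emergency rounds have total expectation at most
$$\frac PA\cdot\frac{2UT}P\cdot\frac{KP}{4A}=\frac A2.$$
By (13), $\sum_t\lambda_ts_t\ge A(2^I-1)$. Hence $\mathbb E\,\mathsf{Regret}_T\le2W+3A/2$.

**Violation.** We have $\mathbb E\,\mathsf{CCV}_T\le\mathbb E\sum_t(\sqrt{e_t}+K\kappa_t+s_t^+)$. The first sum has expectation at most $\sqrt{2UT^2/P}\le A$. The second is at most $A+2AI$.

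For the third sum, each level with $2^i<T/A$ contributes at most $A+1$ through its normal rounds. By (13), all other rounds together contribute at most
$$\frac{KT}{4A}\sum_te_t+3A+6AI,$$
and the first of these terms has expectation at most $A/2$. Thus $\mathbb E\,\mathsf{CCV}_T=O(A\log T)$. ∎

### E.2 Lower Bound

Suppose that a scheduled reduction keeps both expectations at most $cA$, with $c\le1$. Let $\ell_1,\ell_2,\dots$ be its block lengths. We use the planted instances of Section 5.2 with $\epsilon=0$, so that every round has non-negative regret and cost.

Earlier runs are never queried or updated at the contexts of a later block. Hence Lemma 12 applies within block $j$, with $n=1$ and $m=\ell_j$, conditionally on all earlier blocks.

**Case 1: blocks with $\ell_j\le P$ cover at least $T/2$ rounds.** Take $\Delta=A/T$ and $u=1$. By (12), $P\Delta^2=KU$. Lemma 12 with $F=1$ shows that the run of each such block sleeps throughout with probability at least $e^{-12}$.

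In a round where the run is asleep, the action is independent of $\sigma_{x_t}$. A null action then incurs regret $1$, and any other action incurs expected cost $\Delta$. Therefore
$$\frac{e^{-12}T}2\le\bar{\mathbb E}\,\mathsf{Regret}_T+\frac{\bar{\mathbb E}\,\mathsf{CCV}_T}\Delta\le2cT.$$

**Case 2: blocks with $\ell_j>P$ cover at least $T/2$ rounds.** On each such block, use the parameters
$$\Delta_j=\frac{2A}{\ell_j}\le\frac12,\qquad u_j=\frac{A^2}{KU\ell_j}\ge1.$$
On the other blocks use $\Delta_j=0$ and $u_j=1$. A run reads its parameter $u$ from the first context it sees. The verification of Assumption 2 holds for every $u\ge1$, so this oracle is valid.

Fix a long block $j$. Compare the planted instance with the instance that is flat on block $j$ and planted elsewhere, equipped with its own sleeping oracle. The two executions agree before block $j$. On the second instance, the expected cost in block $j$ is at most $A$. So the expected number of null plays there is at least $\ell_j-A/\Delta_j=\ell_j/2$.

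We have $\ell_j\Delta_j^2=4u_jKU$, and (12) gives $1/u_j\ge KUP/A^2=A/T$. By Lemma 12, the expected regret in block $j$ of the planted instance is at least
$$\frac{\ell_j}2\cdot\frac{e^{-48}}{u_j}\ge\frac{e^{-48}A\,\ell_j}{2T}.$$
Summing over the long blocks gives $cA\ge e^{-48}A/4$.

In both cases $c\ge e^{-48}/4$. ∎

## Appendix F. Auxiliary Lemmas

The first lemma is the classical dual form of Doob's maximal inequality.

**Lemma 13.** Let $X_1,\dots,X_T$ be bounded and non-negative, and let $\mathbb E_t$ denote conditional expectations along a filtration. For $q\ge1$,
$$\Big\|\sum_t\mathbb E_tX_t\Big\|_q\le q\,\Big\|\sum_tX_t\Big\|_q.$$

*Proof.* For $q=1$ there is equality. Otherwise let $q'=q/(q-1)$, and take $\xi\ge0$ with $\|\xi\|_{q'}=1$. The inequalities of Hölder and Doob give
$$\mathbb E\Big[\xi\sum_t\mathbb E_tX_t\Big]=\mathbb E\sum_tX_t\,\mathbb E_t\xi\le\Big\|\sum_tX_t\Big\|_q\,\big\|\max_t\mathbb E_t\xi\big\|_{q'}\le q\,\Big\|\sum_tX_t\Big\|_q.$$
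Take the supremum over $\xi$. ∎

**Lemma 14.** Let $i\in\{0,1\}$, $N\ge16$ and $v\ge1$. Suppose that $v^iN\le4u^{nq}\exp(48qv^2/u)$ for every $u\ge1$. Then $v\ge c_q\Gamma_i(N)$, where $c_q>0$ depends only on $q$.

*Proof.* Put $x=48v^2$ and $k=k(N)$.

*Case $x\le n$.* Taking $u=1$ gives $\frac12\ln N\le\ln(N/4)\le qx\le qn$. Hence $2kq-i\ge kq\ge\frac12\ln N$. It follows that $\Gamma_i(N)\le e^2\sqrt{\log_2N}=O(\sqrt q\,v)$.

*Case $x>n>k$.* Here $k=\lfloor\log_2N\rfloor$, so $\Gamma_i(N)\le4\sqrt k\le4\sqrt x$.

*Case $x>n=k$.* Take $u=x/n$ and put $z=v/\sqrt n\le v$. The hypothesis gives $z^iN\le4(48e)^{nq}z^{2nq}$. Since $2nq-i\ge nq\ge1$, we obtain $z\ge N^{1/(2nq-i)}/(192e)$. That is, $v\ge\Gamma_i(N)/(192e)$. ∎
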